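\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\vol}{\mathrm{vol}_{\mathcal{M}}}
\newcommand{\diam}{\operatorname{diam}}

\title{A Short Proof that Riemannian Neural Optimal Transport\\
Breaks the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian Neural Optimal Transport (RNOT) represents a transport potential on a compact manifold as the $c$-transform of a neural network. Micheli, Cao, Monod and Bhatt proved that, for sufficiently smooth problems, RNOT approximates the optimal potential and map with networks of size polynomial in the inverse accuracy, with an exponent bounded independently of the dimension. Their proof rests on a bit-extraction theorem for deep networks, a H\"older extension theorem, and the second-order theory of Riemannian transport. We give a short proof that needs none of these. The network is a single maximum of penalized Taylor polynomials, so it also avoids the partitions of unity and cutoffs of earlier constructions on manifolds. Stability of the map comes from the differentiability of monotone functions of one variable. The argument yields the full theorem, with smaller networks and with stability for every continuous prepotential.
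\end{abstract}

\section{Introduction}

Optimal transport (OT) on a compact Riemannian manifold is governed by one scalar function. For the cost $c=\tfrac12d^2$ and an absolutely continuous source, the optimal map sends $x$ to the minimizer of $c(x,\cdot)-\psi_\star$, for a suitable \emph{prepotential} $\psi_\star$ \citep{mccann}. The RNOT model of \citet{rnot} replaces $\psi_\star$ by a neural network acting on Euclidean features of the manifold.

The main theorem of \citet{rnot}, given in three parts as their Theorem~5.1, Corollary~5.2 and Theorem~5.3, says that this model breaks the curse of dimensionality (CoD). In dimension $p$, if $\psi_\star\in C^{kp,1}$, then $\bigO(\varepsilon^{-4p/(3(kp+1))})$ parameters recover the potential within $\varepsilon$, and the map within $\bigO(\sqrt\varepsilon)$ at almost every point. To prove it, they extend $\psi_\star$ through a tubular neighborhood to a cube of dimension $2p$ and apply the bit-extraction theorem of \citet{yz}. For the map they use the Aleksandrov--Bangert theorem and the almost-everywhere nondegeneracy of transport Hessians from \citet{cms}. Bit extraction can be avoided by quoting known rates on low-dimensional sets \citep{sh,chen,ni}. The work then moves into the proofs of those rates, which build subnetworks to cut off local approximations and glue them together.

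\textbf{Our main contribution} is a proof of the whole theorem from two elementary observations. First, a Taylor polynomial minus its remainder bound lies below the function \emph{everywhere} and is close to it near the base point. The maximum of such minorants over a net therefore approximates the function, and nothing has to be cut off or glued. Second, every near-minimizer of $c(x,\cdot)-\psi_\star$ gives a paraboloid above the potential that nearly touches it at $x$. The slope of this paraboloid can be controlled \emph{one coordinate at a time}, so one-variable calculus replaces the theory of Hessians. We quote no approximation theorem for networks and no regularity theorem for transport. The rate we obtain is known, and both observations have precursors, notably in \citet{mcshane} and \citet{bdl}; Appendix~\ref{app:related} gives details. We also include brief proofs of the other two theorems of \citet{rnot}, on discrete maps and on universality.

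\section{Background}

Let $\M$ be a smooth Riemannian manifold of dimension $p\ge1$ that is compact, connected and without boundary. We denote its distance by $d$, its volume by $\vol$, and its metric on $T_x\M$ by $\langle\cdot,\cdot\rangle_x$, with norm $\|\cdot\|_x$. The Euclidean norm is $|\cdot|$. A vector $w\in T_x\M$ is \emph{minimal for $y$} if $\exp_xw=y$ and $\|w\|_x=d(x,y)$; by compactness one exists for all $x,y$. For an integer $r\ge1$, the space $C^{r-1,1}(\M)$ consists of the $C^{r-1}$ functions whose derivatives of order $r-1$ are locally Lipschitz in charts.

\subsection{Background on Optimal Transport}

Set $c(x,y)=\tfrac12d(x,y)^2$. The \emph{$c$-transform} of $\psi\in C(\M)$ is the Lipschitz function
\[
\psi^c(x):=\min_{y\in\M}\bigl\{c(x,y)-\psi(y)\bigr\}.
\]
Functions $\phi$ of this form are called \emph{$c$-concave} and satisfy $\phi^{cc}=\phi$. Let $\mu,\nu$ be Borel probability measures on $\M$ with $\mu\ll\vol$. By \citet{mccann}, the optimal map from $\mu$ to $\nu$ is unique $\mu$-a.e.\ and has the form $T_\star(x)=\exp_x(-\nabla\phi_\star(x))$ with $\phi_\star$ $c$-concave. We call any such $\phi_\star$ an \emph{OT potential} and $\psi_\star:=\phi_\star^c$ its prepotential, so that $\phi_\star=\psi_\star^c$.

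\subsection{Background on Networks and Feature Maps}

Throughout, $\sigma:\R\to\R$ is continuous, piecewise linear and not affine. We use the network model of \citet{yarotsky}, as do \citet{rnot}. Each hidden unit applies $\sigma$ to an affine function of some units from any earlier layers, and the output unit is affine. The size $W$ counts connections and biases, and the depth $L$ counts layers, including input and output. We write $\mathcal{NN}^\sigma_{n,W,L}$ for the functions on $\R^n$ realized with size at most $W$ and depth at most $L$.

A \emph{feature map} is a continuous injection $\varphi:\M\to\R^n$. An RNOT potential is a function $(g\circ\varphi)^c$ with $g$ a network. By \citet{whitney}, $\M$ has a smooth embedding in $\R^{2p}$. The theorems of McCann and Whitney serve only to supply the objects named in the main theorem. Our estimates hold for any $c$-concave potential and any smooth embedding, respectively.

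\section{Why Discrete Maps Are Cursed: A Volume Count}

The benchmark for RNOT is the following lower bound. \citet{rnot} derive it from the quantization asymptotics of \citet{iacobelli}, but the classical volume argument \citep{dudley,gl} is enough.

\begin{proposition}[Barrier for Discrete Maps; Theorem~3.1 and Corollary~3.2 of \citealp{rnot}]
\label{prop:barrier}
Let $\mu,\nu\ll\vol$. There is $C=C(\M,\nu)>0$ such that every measurable $T:\M\to\M$ taking at most $m$ values outside a $\mu$-null set satisfies
\[
\Bigl(\int_\M d(T,T_\star)^2\,\mathrm d\mu\Bigr)^{1/2}\ge C\,m^{-1/p}.
\]
This includes the maps $T(x)=\exp_x(-\nabla\phi(x))$ with $\phi=\min_{i\le m}\{c(\cdot,y_i)+\alpha_i\}$ of \citet{rcpm}.
\end{proposition}

Appendix~\ref{app:barrier} has the proof. The main theorem does not depend on this proposition.

\section{A Maximum of Taylor Polynomials Breaks the CoD}

Here is the theorem that we reprove.

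\begin{theorem}[RNOT Breaks the CoD; Theorem~5.1, Corollary~5.2 and Theorem~5.3 of \citealp{rnot}]
\label{thm:main}
There is a feature map $\varphi_\star:\M\to\R^{2p}$ such that the following hold for every $k\in\mathbb N$.
\begin{enumerate}
\item[(i)] For every $\psi\in C^{kp,1}(\M)$ and $\varepsilon\in(0,1)$ there is $\hat g_\varepsilon\in\mathcal{NN}^\sigma_{2p,W_\varepsilon,L_\varepsilon}$ such that $\hat\psi_\varepsilon:=\hat g_\varepsilon\circ\varphi_\star$ satisfies
\[
\|\psi-\hat\psi_\varepsilon\|_\infty<\varepsilon,\qquad
W_\varepsilon=\bigO\Bigl(\varepsilon^{-\frac{4p}{3(kp+1)}}\Bigr),\qquad
L_\varepsilon=\bigO\Bigl(\varepsilon^{-\frac{2p}{3(kp+1)}}\Bigr).
\]
\item[(ii)] Let $\mu\ll\vol$, and let $\phi_\star$ be an OT potential from $\mu$ to $\nu$ with $\psi_\star\in C^{kp,1}(\M)$. The approximant of $\psi_\star$ from (i) satisfies $\|\phi_\star-\hat\psi_\varepsilon^{\,c}\|_\infty\le\varepsilon$.
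\item[(iii)] Suppose also that $\nu\ll\vol$. For each $x$ in a set of full $\mu$-measure there are $C(x),\varepsilon_x>0$ such that, if $0<\varepsilon<\min\{1,\varepsilon_x\}$, $\psi_\varepsilon\in C(\M)$ and $\|\psi_\varepsilon-\psi_\star\|_\infty\le\varepsilon$, then every minimizer $T_\varepsilon(x)$ of $c(x,\cdot)-\psi_\varepsilon$ satisfies
\[
d\bigl(T_\varepsilon(x),T_\star(x)\bigr)\le2\sqrt{\varepsilon/C(x)}.
\]
\end{enumerate}
\end{theorem}

The original statement lets $\varphi_\star$ depend on $\psi$ and $\varepsilon$. We fix it in advance, as the original proof does, so the features carry no information about the target. Each part takes one step.

\paragraph{Step 1: Function Approximation by an Envelope.}
View $\M$ as a submanifold of $\R^n$, and let $P_a$ be a Taylor polynomial of $\psi\in C^{r-1,1}(\M)$ at $a\in\M$. For a large constant $K$ and an $h$-net $A\subset\M$, the function
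\begin{equation}
\label{eq:envelope}
E(z):=\max_{a\in A}\Bigl\{P_a(z)-K\sum_{i=1}^n\bigl|(z_i-a_i)^r\bigr|\Bigr\}
\end{equation}
is within $\bigO(h^r)$ of $\psi$ on $\M$. It has $\bigO(h^{-p})$ terms, and it is piecewise linear in a fixed list of monomials. A network need only approximate those monomials, and can compute the rest exactly.

\begin{theorem}[Approximation through Any Smooth Embedding]
\label{thm:approx}
Let $\varphi:\M\to\R^n$ be a smooth embedding, $r\ge1$ an integer, and $\psi\in C^{r-1,1}(\M)$. For every $\varepsilon\in(0,1)$ there is $g\in\mathcal{NN}^\sigma_{n,W,L}$ with
\[
\|\psi-g\circ\varphi\|_\infty<\varepsilon,\qquad
W=\bigO\bigl(\varepsilon^{-p/r}\bigr),\qquad
L=\bigO\bigl(\log(2/\varepsilon)\bigr).
\]
\end{theorem}

Appendix~\ref{app:approx} has the proof. Taking $r=kp+1$ and a Whitney embedding for $\varphi_\star$ gives Theorem~\ref{thm:main}(i), with room to spare in both size and depth.

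\paragraph{Step 2: From Prepotentials to Potentials.}
Changing a function by at most $\varepsilon$ changes its minimum by at most $\varepsilon$. Hence
\begin{equation}
\label{eq:contraction}
\|\psi^c-\tilde\psi^c\|_\infty\le\|\psi-\tilde\psi\|_\infty
\qquad\text{for all }\psi,\tilde\psi\in C(\M).
\end{equation}
Since $\phi_\star=\psi_\star^c$, this gives Theorem~\ref{thm:main}(ii). This standard step is the same as in \citet{rnot}.

\paragraph{Step 3: Stability of the Map, One Coordinate at a Time.}
The last part needs no smoothness of the prepotential, no assumption on $\nu$, and no threshold $\varepsilon_x$.

\begin{theorem}[Pointwise Stability for Every Continuous Prepotential]
\label{thm:stability}
Let $\psi\in C(\M)$, $\phi:=\psi^c$ and $T(x):=\exp_x(-\nabla\phi(x))$. There are a Borel set $\Omega\subset\M$ of full volume, on which $\phi$ is differentiable, and constants $C(x)>0$, $x\in\Omega$, with the following property. If $x\in\Omega$, $\varepsilon>0$, $\tilde\psi\in C(\M)$ and $\|\tilde\psi-\psi\|_\infty\le\varepsilon$, then every minimizer $y$ of $c(x,\cdot)-\tilde\psi$ satisfies
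\[
d\bigl(y,T(x)\bigr)\le2\sqrt{\varepsilon/C(x)}.
\]
\end{theorem}

Appendix~\ref{app:stability} has the proof. Take $\psi=\psi_\star$, and note that $\mu(\Omega)=1$ because $\mu\ll\vol$. This gives part (iii) and completes Theorem~\ref{thm:main}. Since no smoothness is required, universality follows as well (Appendix~\ref{app:universal}).

\begin{corollary}[Universality; Theorem~4.1 of \citealp{rnot}]
\label{cor:universal}
Let $\mu\ll\vol$, let $\varphi:\M\to\R^n$ be a feature map, and let $\mathcal F\subset C(\R^n)$ be dense for uniform convergence on compact sets. There are $f_j\in\mathcal F$ such that, with $\phi_j:=(f_j\circ\varphi)^c$, the maps $\exp_x(-\nabla\phi_j(x))$ converge to $T_\star(x)$ for $\mu$-a.e.\ $x$, and hence in probability.
\end{corollary}

\section{Discussion and Limitations}

The proof shows where the escape from the CoD comes from. The exponent in Theorem~\ref{thm:approx} is the classical ratio $p/r$ of dimension to smoothness, and the hypothesis $r=kp+1$ keeps it below $1/k$. As in \citet{rnot}, it is the exponent of $\varepsilon^{-1}$ that is controlled independently of $p$. The implied constants depend on $\M$, $\varphi$, $r$ and $\psi$, and we make no claim about their growth with the dimension. Likewise, $C(x)$ is not claimed to be uniform in $x$. Finally, both our proof of the rate and the original one use smooth features, so neither covers the distance-to-landmarks features of the original experiments as it stands.

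\appendix

\section{Related Work}
\label{app:related}

\paragraph{Network approximation on low-dimensional sets.}
The exponent $p/r$ in Theorem~\ref{thm:approx} is not new. \citet{sh} and \citet{chen} reach it, up to a logarithm, through an atlas and a partition of unity, with a Euclidean local Taylor construction inside each chart. \citet{ni} cover the set by cubes and cut off a Taylor polynomial near each cube. They sort the cubes into separated families, sum within each family, and take the maximum of the sums. Among constructions for general smoothness, theirs is the closest to ours that we know. \citet{nl} combine a grid, a memorization network and median smoothing. The theorems of \citet{sh}, \citet{ni} and \citet{nl} are stated for functions that are H\"older on an ambient domain. These works also provide features that Theorem~\ref{thm:main} does not ask for, such as bounded weights, bounded depth or dense architectures.

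\paragraph{Envelopes.}
For $r=1$, formula~\eqref{eq:envelope} is that of \citet{mcshane}. It was used to approximate Lipschitz functions by networks in \citet{bjk}, \citet{jr} and \citet{hgk}. \citet{balazs} uses it for regression at the intrinsic-dimension rate, with maxima of affine functions of nonlinear features. For $r=2$ it is the familiar supremum of paraboloids below a $C^{1,1}$ function; compare \citet{alm}. Lemma~\ref{lem:circuits} below restates the squaring construction and the change of activation of \citet{yarotsky}. Sharing one set of monomials among all Taylor polynomials is an idea found in \citet{pv}.

\paragraph{Generic quadratic growth.}
\citet[Proposition~8]{bdl} show that almost every linear functional on a compact convex set decays quadratically away from its maximizer, by applying Aleksandrov's theorem to the support function. Theorem~\ref{thm:stability} uses the same duality, with the $c$-transform in place of the support function. The semiconcavity statements in Lemmas~\ref{lem:cost} and~\ref{lem:potential} are standard \citep{mccann,cms}, and we prove them for completeness.

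\paragraph{Positioning of this proof.}
On the approximation side, our addition is to use the envelope at every order $r$, directly on the manifold; we know of no earlier network construction that does so. The remainder bound itself localizes each polynomial, so the network has no charts, cells or cutoffs, and $\psi$ is never extended. On the transport side, we note that expansions along the coordinate axes suffice. This removes both the existence and the nondegeneracy of Hessians from the argument.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:barrier}}
\label{app:barrier}

\begin{proof}
By compactness there is $B$ such that every ball of radius $\rho$ has volume at most $B\rho^p$. By absolute continuity there is $\eta>0$ such that sets of volume at most $\eta$ have $\nu$-measure at most $\tfrac12$. Put $\rho=(\eta/(Bm))^{1/p}$. The balls of radius $\rho$ around the $m$ values of $T$ cover a set of $\nu$-measure at most $\tfrac12$. Since $T_\star$ pushes $\mu$ to $\nu$, we have $d(T,T_\star)\ge\rho$ with $\mu$-probability at least $\tfrac12$. Thus $\int d(T,T_\star)^2\,\mathrm d\mu\ge\rho^2/2$.

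For the last claim, $\phi$ is Lipschitz and so differentiable at almost every $x$. At such a point let $y_i$ attain the minimum, and let $w$ be minimal for $y_i$. Lemma~\ref{lem:cost} below gives $\phi(x+v)\le\phi(x)-\langle w,v\rangle_x+K|v|^2$ for small $v$. Hence $\nabla\phi(x)=-w$ and $T(x)=y_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}
\label{app:approx}

A rescaling of $\varphi$ can be absorbed in the input weights, so we identify $\M$ with $\varphi(\M)$ and assume $\M\subset[-1,1]^n$. Implied constants may depend on $\M,\varphi,r,\psi$, and on nothing else.

\begin{lemma}[A global Taylor bound]
\label{lem:taylor}
There are $K>0$ and polynomials $P_a$ on $\R^n$, $a\in\M$, of degree less than $r$ and with coefficients bounded uniformly in $a$, such that
\[
|\psi(z)-P_a(z)|\le K\sum_{i=1}^n|z_i-a_i|^r\qquad\text{for all }z,a\in\M.
\]
\end{lemma}

\begin{proof}
By the inverse function theorem, each point has a neighborhood $U$ in $\M$ that is mapped diffeomorphically onto a ball by a projection $\pi:\R^n\to\R^p$ onto $p$ of the coordinates. After shrinking the ball, $f:=\psi\circ(\pi|_U)^{-1}$ has bounded Lipschitz derivatives up to order $r-1$. Take a finite cover by such sets. By the Lebesgue number lemma there is $\lambda>0$ such that, for each $a\in\M$, one of them contains $\{z\in\M:|z-a|<\lambda\}$. Using that set, let $Q_a$ be the Taylor polynomial of $f$ of order $r-1$ at $\pi(a)$, and put $P_a:=Q_a\circ\pi$. Its coefficients are $\bigO(1)$.

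If $|z-a|<\lambda$, Taylor's theorem gives $|\psi(z)-P_a(z)|=\bigO(|z-a|^r)$. If $|z-a|\ge\lambda$, the same bound holds because the left side is $\bigO(1)$. Equivalence of norms on $\R^n$ finishes the proof.
\end{proof}

A \emph{circuit} is a finite sequence of gates. Each gate computes either $|u|$ or $\alpha u+\beta v+\gamma$, where $u,v$ are inputs or earlier gates and $\alpha,\beta,\gamma$ are constants. The size of a circuit is its number of gates, and its depth is the length of its longest chain of gates.

\begin{lemma}[Circuits; after \citealp{yarotsky}]
\label{lem:circuits}
The following hold on $[-1,1]^n$.
\begin{enumerate}
\item[(a)] A circuit of size $N$ and depth $D$ agrees with a $\sigma$-network with $W\le10N+3$ and $L\le D+2$.
\item[(b)] For each integer $m\ge1$, every monomial of degree at most $r$ is within $r4^{-m}$ of a circuit of size $\bigO(m)$.
\end{enumerate}
\end{lemma}

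\begin{proof}
(a) Let $b$ be a point where the slope of $\sigma$ jumps, by $J\neq0$. On any bounded range of $t$, for small enough $\delta>0$,
\[
|t|=\frac{\sigma(b+\delta t)+\sigma(b-\delta t)-2\sigma(b)}{J\delta}.
\]
All gate values are bounded on the cube, and an affine gate with value $t$ equals $|t+R|-R$ for large $R$. So each gate is an affine function of two $\sigma$-units, each of which reads at most four earlier units. Place them in the layer given by the depth of the gate, and add one output unit.

(b) On $[-1,1]$ define
\[
s_0:=1,\qquad s_{j+1}(t):=|t|+\tfrac14\bigl(s_j(2|t|-1)-1\bigr).
\]
Each level adds three gates. The function $t^2$ is a fixed point of this recursion, so induction gives $t^2\le s_m(t)\le\min\{1,t^2+4^{-m}\}$. For $u,v\in[-1,1]$, the number
\[
s_m\bigl(\tfrac{u+v}2\bigr)-s_m\bigl(\tfrac{u-v}2\bigr)
\]
therefore lies in $[-1,1]$ and is within $4^{-m}$ of $uv$. Multiply in the factors of the monomial one at a time by this rule. As all factors lie in $[-1,1]$, each multiplication adds at most $4^{-m}$ to the error.
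\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $m\ge1$ be an integer and put $h:=4^{-m/r}$. Since $\M$ is a finite union of Lipschitz images of $[0,1]^p$, there is a set $A\subset\M$ of $\bigO(h^{-p})$ points such that every $z\in\M$ has $|z-a|\le h$ for some $a\in A$. Define $E$ by~\eqref{eq:envelope}, with $P_a$ and $K$ from Lemma~\ref{lem:taylor}.

\textbf{Step 1: The envelope is accurate.}
Let $z\in\M$. By Lemma~\ref{lem:taylor}, every term of the maximum is at most $\psi(z)$, and a term with $|z-a|\le h$ is at least $\psi(z)-2Knh^r$. Hence
\[
0\le\psi-E\le2Kn\,4^{-m}\qquad\text{on }\M.
\]

\textbf{Step 2: The envelope is close to a small circuit.}
The polynomials $P_a(z)$ and $(z_i-a_i)^r$ are linear combinations, with coefficients $\bigO(1)$, of the $\bigO(1)$ monomials of degree at most $r$. Replace each monomial by its circuit from Lemma~\ref{lem:circuits}(b), built once and shared by all $a\in A$. Every term in~\eqref{eq:envelope} changes by $\bigO(4^{-m})$, uniformly in $a$, and so does the maximum.

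The monomials cost $\bigO(m)$ gates, and each term costs $\bigO(1)$ more. The maximum is computed exactly by a balanced binary tree, using $\max\{u,v\}=\tfrac12(u+v+|u-v|)$. The resulting circuit has size $\bigO(m+h^{-p})$ and depth $\bigO(m+\log(1/h))=\bigO(m)$. By Step~1 it is within $C_04^{-m}$ of $\psi$ on $\M$, with $C_0$ independent of $m$.

\textbf{Step 3: Choice of $m$.}
Take the least $m\ge1$ with $C_04^{-m}<\varepsilon$. Then $4^m=\bigO(1/\varepsilon)$, so the depth is $\bigO(\log(2/\varepsilon))$ and the size is $\bigO(m+4^{mp/r})=\bigO(\varepsilon^{-p/r})$. Lemma~\ref{lem:circuits}(a) turns the circuit into the required network.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}
\label{app:stability}

A \emph{coordinate ball} is an open set $U\subset\M$ identified by a chart with a Euclidean ball. For $x\in U$, the chart also identifies $T_x\M$ with $\R^p$, whose standard basis is $e_1,\dots,e_p$.

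\begin{lemma}[A paraboloid above the cost]
\label{lem:cost}
Every point of $\M$ lies in a coordinate ball $U$ for which there is $K>0$ with
\[
c(x+v,y)\le c(x,y)-\langle w,v\rangle_x+K|v|^2
\]
whenever $x,x+v\in U$, $y\in\M$, and $w\in T_x\M$ is minimal for $y$.
\end{lemma}

\begin{proof}
Let $3\rho>0$ be the injectivity radius of $\M$, so that $c$ is smooth on $\{d<3\rho\}$. Fix $s\in(0,1)$ with $s\diam\M\le\rho$. Take $U$ of Riemannian diameter at most $\rho$ and with compact closure in its chart. Put $z:=\exp_x(sw)$. The triangle and Cauchy--Schwarz inequalities give
\[
c(x+v,y)\le\frac{c(x+v,z)}{s}+\frac{c(z,y)}{1-s}.
\]
Equality holds at $v=0$, since $d(x,z)=s\,d(x,y)$ and $d(z,y)=(1-s)\,d(x,y)$. Every point of $U$ is within $2\rho$ of $z$. So $c(\cdot,z)$ is smooth on $U$, and by compactness its second derivatives there are bounded independently of $x,y,w$. Its gradient at $x$ is $-sw$. Taylor's theorem applied to $c(\cdot,z)$ now gives the claim.
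\end{proof}

For $\psi\in C(\M)$ and $\phi=\psi^c$, define the \emph{gap}
\[
G(x,y):=c(x,y)-\psi(y)-\phi(x)\ge0.
\]
Since $\phi(x+v)\le c(x+v,y)-\psi(y)$, in the setting of Lemma~\ref{lem:cost} we have
\begin{equation}
\label{eq:upper}
\phi(x+v)\le\phi(x)+G(x,y)-\langle w,v\rangle_x+K|v|^2.
\end{equation}

\begin{lemma}[Semiconcavity of the potential]
\label{lem:potential}
On each such $U$, the function $\phi-K|\cdot|^2$ is concave. In particular, $\phi$ is differentiable at almost every $x$. Wherever it is differentiable, the only minimizer of $c(x,\cdot)-\psi$ is $\exp_x(-\nabla\phi(x))$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:upper} to a minimizer $y$, for which $G(x,y)=0$. It shows that $\phi-K|\cdot|^2$ has, at every $x\in U$, an affine majorant on $U$ that touches it at $x$. So this function is concave. If $\phi$ is differentiable at $x$, the same inequality forces $\nabla\phi(x)=-w$, and $y=\exp_xw$.
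\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Finitely many of the balls $U$ from Lemma~\ref{lem:cost} cover $\M$, so it suffices to work in one of them.

\textbf{Step 1: Expansions along the axes.}
A concave function $f$ on an open interval is the integral of its right derivative. That derivative is monotone, hence differentiable almost everywhere by Lebesgue's theorem. So, for almost every $\tau$, we have $f(\tau+t)=f(\tau)+tf'(\tau)+\bigO(t^2)$ as $t\to0$.

Let $\Omega$ be the set of $x\in U$ at which $\phi$ is differentiable and
\begin{equation}
\label{eq:axes}
\phi(x+te_i)=\phi(x)+t\,\partial_i\phi(x)+\bigO(t^2)\quad\text{as }t\to0,\qquad i=1,\dots,p,
\end{equation}
with a constant that may depend on $x$. These are Borel conditions, since by continuity it suffices to test rational $t$. By Lemma~\ref{lem:potential} and the previous paragraph, the differentiability points at which the $i$-th expansion fails meet each line parallel to $e_i$ in a null set. By Fubini's theorem, $\Omega$ has full volume in $U$.

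\textbf{Step 2: The gap controls the distance.}
Fix $x\in\Omega$. The constants below depend on $x$ but not on $y$. Given $y\in\M$, take $w$ minimal for $y$ and set
\[
\xi_i:=\langle w+\nabla\phi(x),e_i\rangle_x=\langle w,e_i\rangle_x+\partial_i\phi(x).
\]
Comparing~\eqref{eq:axes} with~\eqref{eq:upper} at $v=te_i$, we find $B,t_0>0$ such that
\[
t\,\xi_i-Bt^2\le G(x,y)\qquad\text{for }|t|\le t_0,\quad i=1,\dots,p.
\]
Since $\|w\|_x\le\diam\M$, we may enlarge $B$ so that $|\xi_i|\le2Bt_0$ for all $y$. The choice $t=\xi_i/(2B)$ is then allowed, and gives $\xi_i^2\le4B\,G(x,y)$.

Now $u\mapsto\max_i|\langle u,e_i\rangle_x|$ is a norm on $T_x\M$. In this norm the smooth map $\exp_x$ is Lipschitz, say with constant $\Lambda>0$, on a ball containing $-\nabla\phi(x)$ and all minimal vectors. As $y=\exp_xw$ and $T(x)=\exp_x(-\nabla\phi(x))$, we obtain
\begin{equation}
\label{eq:growth}
d\bigl(y,T(x)\bigr)^2\le\Lambda^2\max_i\xi_i^2\le4B\Lambda^2\,G(x,y)\qquad\text{for all }y\in\M.
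\end{equation}

\textbf{Step 3: Perturbed minimizers have small gap.}
If $y$ minimizes $c(x,\cdot)-\tilde\psi$, then $c(x,y)=\tilde\psi(y)+\tilde\psi^c(x)$. By~\eqref{eq:contraction},
\[
G(x,y)=\bigl(\tilde\psi(y)-\psi(y)\bigr)+\bigl(\tilde\psi^c(x)-\psi^c(x)\bigr)\le2\varepsilon.
\]
Inserting this in~\eqref{eq:growth} proves the theorem with $C(x):=1/(2B\Lambda^2)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:universal}}
\label{app:universal}

\begin{proof}
The map $\varphi$ is a homeomorphism onto the compact set $\varphi(\M)$. By Tietze's theorem, $\psi_\star\circ\varphi^{-1}$ extends continuously to $\R^n$. So there are $f_j\in\mathcal F$ with $f_j\circ\varphi\to\psi_\star$ uniformly. By Lemma~\ref{lem:potential}, outside one null set, $\exp_x(-\nabla\phi_j(x))$ is defined and minimizes $c(x,\cdot)-f_j\circ\varphi$ for every $j$. Theorem~\ref{thm:stability} with $\psi=\psi_\star$ gives the convergence.
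\end{proof}

\end{document}
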